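# Learning Predictive State Representations Is No Harder Than Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-conditioned predictive state representations (PSRs), which include multi-step revealing POMDPs, can be learned from polynomially many episodes. However, the known algorithms for this class need both a planner and an oracle for a nonconvex estimation problem over valid models. We show that the estimation oracle is unnecessary. Our algorithm uses only sample averages and least squares. In polynomial time, it maintains a simulator and a bonus that bounds the simulator's total variation error under every policy. However policies are chosen, the simulator needs only $\tilde O(Hr)$ updates, where $H$ is the horizon and $r$ is the rank. Hence learning reduces in polynomial time to planning, over any policy class. Moreover, any number of adaptively chosen policies can be evaluated, each in polynomial time, from polynomially many episodes in total. When the observations or core tests are too numerous to list, we obtain the same guarantees from an arbitrary next-token predictor that is accurate only on its training distribution.

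## 1 Introduction

In a sequential decision-making problem, the next observation may depend on the whole history of observations and actions. Without further structure, learning a good policy takes exponentially many episodes. Predictive state representations (Littman et al., 2001) describe the problems in which past and future interact through a low-rank matrix. Under a conditioning assumption, they are learnable from polynomially many episodes (Zhan et al., 2022; Liu et al., 2022b; Chen et al., 2022).

The computational picture is much less complete. Huang, Liang and Yang (2023) asked for a computationally tractable algorithm, and replaced optimistic search over models by an explicit upper confidence bound (UCB). Their algorithm still calls two oracles. The first is a planner. This cannot be avoided: under the randomized Exponential Time Hypothesis, planning takes superpolynomial time even in a known observable POMDP (Golowich et al., 2022a). The second is maximum likelihood estimation (MLE) over well-conditioned PSRs, for which no polynomial-time method is known.

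The second oracle does more than fit the data. Linear regression can find operators that are accurate for one step on the visited states, but a product of $H$ such operators may amplify errors exponentially. Constraining the estimate to be a well-conditioned PSR prevents this, and the constraint is nonconvex. This raises our first question.

> *Q1: Can well-conditioned PSRs be learned with no estimation oracle, so that planning is the only step that is not polynomial time?*

With rich observations, some supervised learning routine is needed. In practice it would be a sequence model trained by next-token prediction. Such a model is not low rank, exposes no PSR features, and can be arbitrarily wrong on action sequences that its data did not contain.

> *Q2: Is an arbitrary next-token predictor enough to explore and learn a PSR?*

**Main Contributions.** We answer both questions affirmatively.

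- We give PSR-Chain, a polynomial-time algorithm with no oracle. It maintains a simulator and a UCB on the simulator's error that is valid for all policies (Theorem 1). It needs no reachability, mixing or Hankel singular value assumption.
- With a planner for any policy class, PSR-Chain returns a single near-optimal policy and an accurate model after $\tilde O(Hr)$ planner calls (Corollary 1). With no planner, it answers any number of adaptive policy evaluation queries from polynomially many episodes (Corollary 2).
- We give PSR-Stitch, which obtains the same guarantees from $\tilde O(Hr)$ calls to an arbitrary next-token predictor (Theorem 2). Its own cost is independent of the number of core tests and polylogarithmic in the number of observations.
- Technically, we never multiply estimated operators. We fit all predictive states along a history in one convex program, so errors are propagated only by the true dynamics. We also prove an exact identity that expresses the expected bonus in the simulator as a statistic of the real environment (Lemma 5).

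## 2 Related Work

**Learning POMDPs and PSRs.** Polynomial sample complexity is known for revealing POMDPs (Jin et al., 2020; Liu et al., 2022a) and for well-conditioned PSRs (Zhan et al., 2022; Liu et al., 2022b; Chen et al., 2022). These algorithms optimize or sample over a model class. The closest work is Huang et al. (2023), whose setting and goals we adopt. Our bonus has the same elliptical form as theirs, but we minimize it over features where they plug in MLE features. The bounds of Chen et al. and Huang et al. scale as $\epsilon^{-2}$, whereas ours scales as $\epsilon^{-4}$. Our gain is computational.

**Computationally efficient methods.** Spectral methods avoid MLE, but assume exploratory data and lower bounds on singular values (Hsu et al., 2012; Boots et al., 2011; Azizzadenesheli et al., 2016). Recent work still assumes ergodicity and full-rank Hankel factors (Shaw et al., 2026). Golowich et al. (2022b) learn one-step observable POMDPs without oracles, using quasi-polynomial time and samples. Their argument rests on belief contraction, which fails in multi-step revealing POMDPs.

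**Related techniques.** Kakade et al. (2023) and Liu and Moitra (2024) learn uncontrolled low-rank models from conditional queries by writing histories as combinations of a few anchor histories. Golowich, Liu and Shetty (2025) control the growth of such coefficients with one linear program over all prefixes, in an uncontrolled model with logit queries. We use both ideas, in a setting with control and without query access. Representing a linear system by the span of its data goes back to Willems et al. (2005), and fitting a whole state sequence by least squares to Rauch et al. (1965). Weighting histories by instruments appears in Hefny et al. (2015). Our guarantee is of the "knows what it knows" type (Li et al., 2008).

## 3 Preliminaries

**Problem Setting.** An episode has $H$ steps. At step $h$ the agent sees $o_h\in\mathcal O$ and plays $a_h\in\mathcal A$. Both sets are finite, of sizes $O$ and $A$. Write $x_h=(o_h,a_h)$, $\mathcal X=\mathcal O\times\mathcal A$ and $\tau_h=x_1\cdots x_h$.

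A *process* $P$ is a family of next-observation laws $P(\cdot\mid\tau_h)$ for $h<H$. For a process $P$ and a policy $\pi$, let
$$P(\tau_h)=\prod_{j\le h}P(o_j\mid\tau_{j-1}),\qquad \pi(\tau_h)=\prod_{j\le h}\pi(a_j\mid\tau_{j-1},o_j).$$
The trajectory law is $P^\pi(\tau_H)=\pi(\tau_H)P(\tau_H)$. The value of a function $R$ of the trajectory is $V^\pi_{P,R}=\mathbb E_{P^\pi}[R]$. Rewards take values in $[0,1]$ unless stated otherwise. From now on, $P$ denotes the true process.

**Predictive State Representation.** The state of $\tau_h$ is the function $\psi(\tau_h):\omega\mapsto P(\tau_h\omega)$, defined on strings $\omega$ of length at most $H-h$. Let $\mathcal V_h$ be the span of these states. We assume $\dim\mathcal V_h\le r$ for all $h$.

The shift $(M_\omega y)(\omega')=y(\omega\omega')$ satisfies $M_x\psi(\tau)=\psi(\tau x)$. For a policy $\pi$ on the last $H-h$ steps, define
$$\|y\|_\pi=\sum_{\omega\in\mathcal X^{H-h}}\pi(\omega)|y(\omega)|,\qquad \|y\|_*=\max_\pi\|y\|_\pi .$$

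The learner knows a set $\mathcal Q_h$ of strings, called core tests, for each $h$. We include the empty string $\emptyset$ in each set and put $\mathcal Q_H=\{\emptyset\}$. Each set has at most $d$ tests and at most $Q_A$ distinct action sequences.

**Assumption 1 ($\gamma$-well-conditioned PSR).** For some $\gamma\in(0,1]$, all $h$ and all $y\in\mathcal V_h$,
$$\|y\|_*\le\gamma^{-1}\sum_{q\in\mathcal Q_h}|y(q)|.$$

This follows from Assumption 1 of Huang et al. (2023), and we impose it on the true process only. It covers $m$-step revealing POMDPs, with $r$ at most the number of states and $d\le(OA)^m+1$ (Liu et al., 2022b).

**Notations.** As in Huang et al. (2023), $\mathtt D_{\mathtt{TV}}$ is the $\ell_1$ distance. For $t\in\mathbb R^{\mathcal O}$, $\mathrm{nor}(t)$ is the positive part of $t$ scaled to sum to one, or a fixed point mass if that part is zero. We fix an action $a_0$ and abbreviate $y(o)=y((o,a_0))$. Throughout, $\epsilon,\delta\in(0,1)$. Running time counts arithmetic operations, square roots, and calls to the given policies, rewards and predictors.

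## 4 Learning PSRs without an Estimation Oracle

### 4.1 Algorithm

For $0\le j<H$, let $\mathcal T_j$ be the disjoint union of $\mathcal Q_j$ and the sets $\{xq:q\in\mathcal Q_{j+1}\}$ for $x\in\mathcal X$. Its size is at most $D=d(1+OA)$. A vector $z\in\mathbb R^{\mathcal T_j}$ has a current block $z[\circ]\in\mathbb R^{\mathcal Q_j}$ and a successor block $z[x]\in\mathbb R^{\mathcal Q_{j+1}}$ for each $x$. For $y\in\mathcal V_j$, let $\Phi_jy=(y(q))_{q\in\mathcal T_j}$.

PSR-Chain stores one positive definite matrix $G_j$ on $\mathbb R^{\mathcal T_j}$ for each $j$, with Cholesky factorization $G_j=C_jC_j^\top$. These matrices are the entire model.

**Design of the simulator.** We define a process $\hat P$ by induction on the length of the history. Given $\tau=\tau_h$ with $h<H$, solve the least squares problem
$$
\begin{aligned}
c(\tau)^2=\min_{z_0,\dots,z_h}\ &\sum_{j=0}^h\|C_j^{-1}z_j\|_2^2\\
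\text{subject to }\ &z_0[\circ](\emptyset)=1,\qquad \hat P(o_j\mid\tau_{j-1})\,z_j[\circ]=z_{j-1}[x_j]\quad(1\le j\le h).
\end{aligned}\tag{1}
$$
The problem is feasible, since all coordinates other than $z_0[\circ](\emptyset)$ may be zero. With $z_0(\tau),\dots,z_h(\tau)$ the minimizer, set
$$\hat P(\cdot\mid\tau)=\mathrm{nor}\Big(\big(z_h(\tau)[(o,a_0)](\emptyset)\big)_{o\in\mathcal O}\Big).$$
The whole chain is refitted after every step, so a later observation can revise an earlier state.

**Design of the UCB.** For a threshold $B$, the bonus of a trajectory is
$$\hat b(\tau_H)=\min\{c(\tau_{H-1})/B,\ 1\}.$$

**Exploration.** For $\tau$ of length $H-1$, let $w_j(\tau)=C_j^{-1}z_j(\tau)/c(\tau)$, a vector of norm at most one. These vectors are the weights with which new data are averaged.

**Algorithm 1 (PSR-Chain).** Initialize $G_j=\xi^2I$. The routine $\mathrm{Update}(\pi)$ repeats steps 1–3 independently $n$ times for each $j=0,\dots,H-1$.

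1. Run $\pi$ for $j$ steps in the environment, obtaining $\tau_j$.
2. Let $\mathcal U_j$ be the set of action sequences of the tests in $\mathcal T_j$. Play a uniformly random $u\in\mathcal U_j$ in the environment. For $q\in\mathcal T_j$, set $X(q)=|\mathcal U_j|$ if $q$ has action sequence $u$ and its observations occur. Otherwise set $X(q)=0$.
3. If $\hat P(\tau_j)=0$, set $w=0$. Otherwise extend $\tau_j$ to a history $\tau$ of length $H-1$ by running $\pi$ *in the simulator*, and set $w=w_j(\tau)$.

Let $\hat N_j$ be the average of $Xw^\top$. After all levels have been sampled, replace each $G_j$ by $G_j+\hat N_j\hat N_j^\top$.

### 4.2 Theoretical Results

Set
$$B=\frac{\sqrt{3Hr}}{\epsilon},\qquad \xi=\frac{\epsilon\gamma}{24rH^2O\sqrt d\,B},\qquad n=\Big\lceil\frac{18A^2Q_A^2K\,(1+2\ln(KH/\delta))}{\xi^2}\Big\rceil,$$
where $K=\tilde O(Hr)$ is the least positive integer with $2^K>(1+KD/\xi^2)^{Hr}$.

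**Theorem 1.** *Suppose Assumption 1 holds, and let $\mathrm{Update}$ be called on at most $K$ adaptively chosen policies. With probability at least $1-\delta$, both statements below hold.*

*(a) Initially and after every update, for all policies $\pi$,*
$$\mathtt D_{\mathtt{TV}}(\hat P^\pi,P^\pi)\le 2V^\pi_{\hat P,\hat b}+\epsilon .$$

*(b) Fewer than $K$ of the calls are made on a policy that has $V^\pi_{\hat P,\hat b}\ge\epsilon$ at the time of the call.*

*An update, and an evaluation of $\hat P(\cdot\mid\tau)$ or $\hat b$, each take time $\mathrm{poly}(r,d,O,A,H,1/\gamma,1/\epsilon,\log(1/\delta))$. The total number of episodes is at most*
$$KHn=\tilde O\!\left(\frac{r^5H^8d\,O^2A^2Q_A^2}{\gamma^2\epsilon^4}\right).$$

*Proof Sketch of Theorem 1.* A chain of small cost is close to a sequence of true states that nearly obeys the true dynamics. Its local errors may depend on later observations, but this costs only a factor $r$, which gives (a). For (b), the true states divided by the simulator's own probabilities form a feasible point of (1). First-order optimality then writes $c(\tau)$ as a linear function of the true states. When we average in the simulator, its probabilities cancel. A large expected bonus therefore exposes a new direction in real data. The full proof is in Appendix B.

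Let $\Pi$ be any policy class. A *$\Pi$-planner* receives a simulator $\hat P$ and a function $R'$ with values in $[-1,1]$. It returns a policy, not necessarily in $\Pi$, whose value in $\hat P$ is at least $\sup_{\pi\in\Pi}V^\pi_{\hat P,R'}-\epsilon$.

**Corollary 1 (Learning reduces to planning).** *With the episodes of Theorem 1, polynomial time, and at most $K$ calls to a $\Pi$-planner, one finds with probability at least $1-2\delta$ a process $\hat P$ such that*
$$\mathtt D_{\mathtt{TV}}(\hat P^\pi,P^\pi)\le9\epsilon\qquad\text{for all }\pi\in\Pi.$$
*For any reward $R$, one more call returns $\bar\pi$ with $V^{\bar\pi}_{P,R}\ge\sup_{\pi\in\Pi}V^\pi_{P,R}-10\epsilon$.*

When $\Pi$ contains all policies, this is the reward-free, last-iterate guarantee of Huang et al. (2023) without MLE. Our planner must accept a simulator, since $\hat P$ need not be low rank.

The next corollary applies even to procedures that work only for the true process. A *$\zeta$-evaluator* receives a policy and a possibly randomized reward, and returns some number within $\zeta$ of $V^\pi_{P,R}$.

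**Corollary 2 (Episodes and evaluations are equivalent).** *Suppose Assumption 1 holds.*

*(i) With probability at least $1-2\delta$, any $T$ adaptive queries to a $5\epsilon$-evaluator can be answered with the episodes of Theorem 1, whatever $T$ is. The time per query is polynomial in the parameters and $\log T$.*

*(ii) Any procedure that uses $m$ episodes can be simulated, up to total variation error $\delta$ and with polynomial overhead, from a $\zeta$-evaluator. Here $1/\zeta$ is polynomial in $m$, $1/\delta$ and the parameters.*

Thus a family of well-conditioned PSRs is learnable from polynomially many episodes in time $T\cdot\mathrm{poly}$ if and only if a good policy can be computed in time $T\cdot\mathrm{poly}$ from an evaluator of inverse-polynomial accuracy. For arbitrary distributions, a guarantee like (i) is impossible under standard cryptographic assumptions (Hardt and Ullman, 2014).

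## 5 Learning PSRs with a Next-Token Predictor

We now allow $O$ and $d$ to be exponentially large. The learner no longer needs to know core tests.

**Assumption 2.** The learner knows $\Lambda\ge1$ and, for each $h$, a probing policy $\rho_h$ for the last $H-h$ steps, such that $\|y\|_*\le\Lambda\|y\|_{\rho_h}$ for all $y\in\mathcal V_h$.

Assumption 1 implies this with $\Lambda=Q_A/\gamma$: let $\rho_h$ play a uniformly random core action sequence, padded arbitrarily. Every uncontrolled hidden Markov model satisfies it with $\Lambda=1$. Prediction in this class therefore includes learning parity with noise (Mossel and Roch, 2005), which is why we assume a predictor. We write $\|\cdot\|_\rho$ when the level is clear.

A *next-token predictor* receives $n_{\rm pred}(\zeta,\delta)$ independent trajectories from some $P^\pi$. With probability at least $1-\delta$, it returns a process $\tilde P$ with $\mathtt D_{\mathtt{TV}}(\tilde P^\pi,P^\pi)\le\zeta$. By Pinsker's inequality, excess log-loss $\zeta^2/2$ suffices. We may evaluate and sample $\tilde P(\cdot\mid\tau)$ at any $\tau$. Nothing else is assumed about $\tilde P$.

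### 5.1 Algorithm

Let $\rho_j^+$ play one uniformly random action and then follow $\rho_{j+1}$.

**Algorithm 2 (PSR-Stitch).** Start with no anchors. The routine $\mathrm{Update}(\pi)$ has two steps.

1. Train $\tilde P$ to accuracy $\zeta$ on the uniform mixture of the $2H$ policies that follow $\pi$ for $j<H$ steps and then follow $\rho_j$ or $\rho_j^+$.
2. Draw $n$ fresh trajectories from $P^\pi$. Store each prefix of length $j<H$ as an *anchor* of level $j$, together with $\tilde P$.

If $\tau$ is the $i$-th anchor of level $j$, its true conditional state is $s_{j,i}=\psi(\tau)/P(\tau)$. Let $\tilde s_{j,i}$ be the same function computed from the next-observation laws of its stored predictor. Put $\mu_j(o)=\sum_i\tilde s_{j,i}(o)$.

**Design of the simulator.** Given $\tau_h$, we seek coefficient vectors $\alpha_0,\dots,\alpha_h$. Writing $m_j=\sum_i\alpha_{j,i}$ and $\tilde y_j=\sum_i\alpha_{j,i}\tilde s_{j,i}$, we require
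$$
\begin{aligned}
&m_0=1,\qquad \|\alpha_j\|_\infty\le2m_j &&(0\le j\le h),\\
&m_j\le6\,m_{j-1}\mu_{j-1}(o_j),\qquad \|\tilde y_j-M_{x_j}\tilde y_{j-1}\|_{\rm emp}\le\eta\,m_{j-1}\mu_{j-1}(o_j)&&(1\le j\le h).
\end{aligned}\tag{2}
$$
Here $\|\cdot\|_{\rm emp}$ is a Monte Carlo version of $\|\cdot\|_\rho$, defined in Appendix D, which makes (2) a linear program of polynomial size.

If (2) is feasible, choose a solution by a fixed rule and set $\hat P(\cdot\mid\tau_h)=\mathrm{nor}((\tilde y_h(o))_o)$. Otherwise emit a fixed observation.

**Design of the UCB.** Set $\hat b(\tau_H)=1$ if (2) is infeasible for $\tau_{H-1}$, and $\hat b(\tau_H)=0$ otherwise.

### 5.2 Theoretical Results

In this section the parameters are
$$n=\Big\lceil\frac2\epsilon\ln\frac{4K}\delta\Big\rceil,\quad L=Kn,\quad \eta=\frac{\epsilon}{40rH^2\Lambda L},\quad \xi=\frac{\epsilon\eta}{100H(L+A\Lambda\sqrt r)},\quad \zeta=\frac{\delta\xi}{16HAL},$$
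where $K$ is the least positive integer with $2^K>(1+L/\xi^2)^{Hr}$. Since $L/\xi^2$ grows polynomially in $K$, we have $K=\tilde O(Hr)$.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\mathrm{Update}$ of PSR-Stitch be called on at most $K$ adaptively chosen policies. With probability at least $1-\delta$, statements (a) and (b) of Theorem 1 hold. Each update trains the predictor once and uses $n_{\rm pred}(\zeta,\delta/(4K))+n$ episodes. Sampling from $\hat P$ and evaluating $\hat b$ take expected time $\mathrm{poly}(r,H,A,\Lambda,1/\epsilon,\log(O/\delta))$. Consequently, Corollary 1 and Corollary 2(i) hold with these costs.*

The predictors may be useless outside their training distributions. The algorithm relies on them only after real anchor histories, for one step and a probe. Low rank then extends their predictions to exponentially many unseen histories.

## 6 Conclusion

Planning is the only computational obstacle to learning well-conditioned PSRs with polynomially many observations and core tests. Beyond that regime, ordinary next-token prediction is the only further ingredient needed. Our sample bounds are polynomial but larger than those of the MLE-based methods. Whether a polynomial-time reduction can attain the rate $\epsilon^{-2}$ remains open.

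# Supplementary Materials

## A Properties of PSRs

Every linear combination $y$ of states, true or predicted, satisfies $y(\omega)=\sum_o y(\omega(o,a))$ for each action $a$ and each $\omega$ of less than full length. It follows that $\|\cdot\|_*$ is a norm on $\mathcal V_h$ and that
$$|y(\emptyset)|\le\|y\|_\pi\ \text{ for all }\pi,\qquad \sum_o|y(o)|\le\|y\|_*,\qquad \|\psi(\tau)\|_*=P(\tau).$$
Following $\pi$ for $k$ steps and then the maximizing continuation gives
$$\sum_{\omega\in\mathcal X^k}\pi(\omega)\|M_\omega y\|_*\le\|y\|_*.\tag{3}$$

The first lemma lets the local errors depend on the future, provided their size bounds do not.

**Lemma 1 (Error propagation).** *Let $\mathcal S$ be a set of histories of length $h$, and let $e_j\ge0$ be functions of $\tau_j$. Suppose each $\tau\in\mathcal S$ has vectors $y_j(\tau)\in\mathcal V_j$ with*
$$\|y_0(\tau)-\psi(\emptyset)\|_*\le e_0,\qquad \|y_j(\tau)-M_{x_j}y_{j-1}(\tau)\|_*\le e_j(\tau_j)\quad(1\le j\le h).$$
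*Then for every $\pi$,*
$$\sum_{\tau\in\mathcal S}\pi(\tau)\|y_h(\tau)-\psi(\tau)\|_*\le r\sum_{j=0}^h\sum_{\tau_j}\pi(\tau_j)e_j(\tau_j).$$

**Proof.** By Auerbach's lemma, $\mathcal V_j$ has a basis of at most $r$ unit vectors $v_l$ in which every $y$ has coordinates of magnitude at most $\|y\|_*$. Let $W_j(\omega)=\sum_l\|M_\omega v_l\|_*$. Then $\|M_\omega y\|_*\le W_j(\omega)\|y\|_*$ for all $y\in\mathcal V_j$. Telescoping gives
$$\|y_h(\tau)-\psi(\tau)\|_*\le\sum_{j=0}^h e_j(\tau_j)\,W_j(x_{j+1}\cdots x_h).$$
For fixed $\tau_j$, inequality (3) bounds the $\pi$-weighted sum of $W_j$ over $x_{j+1},\dots,x_h$ by $r$. ∎

**Lemma 2 (From predictions to trajectories).** *Let $\mathcal C$ be a prefix-closed set of histories of length less than $H$. Suppose each $\tau\in\mathcal C$ has a vector $t_\tau\in\mathbb R^{\mathcal O}$ whose positive part is a nonnegative multiple of $\hat P(\cdot\mid\tau)$. Put*
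$$\Delta=2\sum_{\tau\in\mathcal C}\pi(\tau)\sum_o|t_\tau(o)-\psi(\tau)(o)|,$$
*and let $U$ be the event $\tau_{H-1}\notin\mathcal C$. Then*
$$|P^\pi(U)-\hat P^\pi(U)|\le\Delta,\qquad \mathtt D_{\mathtt{TV}}(\hat P^\pi,P^\pi)\le2\Delta+2\hat P^\pi(U).$$

**Proof.** Fix $\tau\in\mathcal C$ and let $v=(\psi(\tau)(o))_o$, a nonnegative vector with sum $P(\tau)$. The positive part $t_\tau^+$ is at least as close to $v$ as $t_\tau$ is. Also,
$$\|P(\tau)\hat P(\cdot\mid\tau)-t_\tau^+\|_1=\big|P(\tau)-\|t_\tau^+\|_1\big|\le\|t_\tau^+-v\|_1.$$
Hence $\|P(\tau)\hat P(\cdot\mid\tau)-v\|_1\le2\|t_\tau-v\|_1$, and so
$$\|\hat P(\tau)\hat P(\cdot\mid\tau)-v\|_1\le|\hat P(\tau)-P(\tau)|+2\|t_\tau-v\|_1.$$
Weight by $\pi$ and induct on the length, using that $\mathcal C$ is prefix-closed. This gives $\sum_{\tau_H\notin U}|\hat P^\pi(\tau_H)-P^\pi(\tau_H)|\le\Delta$, which implies the first claim. The trajectories in $U$ contribute at most $\hat P^\pi(U)+P^\pi(U)$ to the distance, which implies the second. ∎

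We also use a fact from linear algebra. If $G=YY^\top$ is invertible, then each $z$ equals $Yu$ for some $u$ with $\|u\|_2^2=z^\top G^{-1}z$, namely $u=Y^\top G^{-1}z$.

## B Proof of Theorem 1 (for PSR-Chain)

### B.1 Step 1: Estimation Guarantee

Consider a call $\mathrm{Update}(\pi)$. Let $\bar w_j(\tau_j)$ be the mean of $w$ in step 3 given $\tau_j$. Given $\tau_j$, the vectors $X$ and $w$ are independent, and $X$ has mean $\Phi_j\psi(\tau_j)/P(\tau_j)$. So $\hat N_j$ is an unbiased estimate of
$$N_j=\sum_{\tau_j}\pi(\tau_j)\,\Phi_j\psi(\tau_j)\,\bar w_j(\tau_j)^\top.\tag{4}$$
The columns of $N_j$ lie in $\Phi_j\mathcal V_j$, which has dimension at most $r$. Conditional test probabilities lie in $[0,1]$, so $\|N_j\|_F^2\le D$.

Index the updates by $k$. For the analysis, let $\bar G_j=\xi^2I+\sum_kN_j^k(N_j^k)^\top$, summed over the updates made so far.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $j$ at all times.*

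*(i) $G_j^{-1}\preceq3\bar G_j^{-1}$.*

*(ii) Every $z\in\mathbb R^{\mathcal T_j}$ has some $Y\in\mathcal V_j$ with $\|z-\Phi_jY\|_2\le2\xi\|C_j^{-1}z\|_2$.*

**Proof.** We have $|\mathcal U_j|\le2AQ_A$. Only one string matches both $u$ and the observations, and it occurs at most twice in $\mathcal T_j$. Hence $\|Xw^\top\|_F\le3AQ_A$.

Condition on the past. The mean of $\|\hat N_j-N_j\|_F$ is at most $3AQ_A/\sqrt n$. By McDiarmid's inequality, except with probability $\delta/(KH)$,
$$\|\hat N_j-N_j\|_F\le\frac{3AQ_A\big(1+\sqrt{2\ln(KH/\delta)}\big)}{\sqrt n}\le\frac{\xi}{\sqrt K}.$$
A union bound gives $\sum_k\|\hat N_j^k-N_j^k\|_F^2\le\xi^2$ for all $j$.

For (i), this yields $\bar G_j\preceq3\xi^2I+2\sum_k\hat N_j^k(\hat N_j^k)^\top\preceq3G_j$.

For (ii), write $z=\xi u_0+\sum_k\hat N_j^ku_k$ with $\|u_0\|_2^2+\sum_k\|u_k\|_2^2=\|C_j^{-1}z\|_2^2$. Choose $Y$ with $\Phi_jY=\sum_kN_j^ku_k$ and apply the Cauchy–Schwarz inequality. ∎

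The rest of this appendix assumes this event.

### B.2 Step 2: UCB for Total Variation Distance

**Lemma 4.** *For every $\pi$, $\mathtt D_{\mathtt{TV}}(\hat P^\pi,P^\pi)\le2V^\pi_{\hat P,\hat b}+\epsilon$.*

**Proof.** Let $\mathcal C=\{\tau:c(\tau)\le B\}$. Truncating a feasible chain of (1) gives a feasible chain for the prefix, so $\mathcal C$ is prefix-closed.

Fix $\tau=\tau_h\in\mathcal C$ and put $\theta=2\xi B$. Lemma 3(ii) gives $Y_j\in\mathcal V_j$ with $\|z_j(\tau)-\Phi_jY_j\|_2\le\theta$. Let $p_j=\hat P(o_j\mid\tau_{j-1})$. By the constraints of (1), the core test vector of $p_jY_j-M_{x_j}Y_{j-1}\in\mathcal V_j$ equals
$$p_j(\Phi_jY_j-z_j)[\circ]-(\Phi_{j-1}Y_{j-1}-z_{j-1})[x_j].$$
Its $\ell_1$ norm is at most $2\sqrt d\,\theta$. Put $y_j=\hat P(\tau_j)Y_j$. Assumption 1 gives
$$\|y_j-M_{x_j}y_{j-1}\|_*\le\hat P(\tau_{j-1})\cdot2\sqrt d\,\theta/\gamma .$$
The space $\mathcal V_0$ is spanned by $\psi(\emptyset)$, and $|Y_0(\emptyset)-1|\le\theta$. So $\|y_0-\psi(\emptyset)\|_*\le\theta$.

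Since $\sum_{\tau_j}\pi(\tau_j)\hat P(\tau_{j-1})=O$, Lemma 1 gives, for each $h<H$,
$$\sum_{\tau_h\in\mathcal C}\pi(\tau_h)\|y_h-\psi(\tau_h)\|_*\le2rHO\sqrt d\,\theta/\gamma.$$

Take $t_\tau(o)=\hat P(\tau)\,z_h(\tau)[(o,a_0)](\emptyset)$. Then
$$\sum_o|t_\tau(o)-\psi(\tau)(o)|\le\hat P(\tau)\sqrt O\,\theta+\|y_h-\psi(\tau)\|_*.$$
Summing over all $H$ lengths, Lemma 2 applies with
$$\Delta\le6rH^2O\sqrt d\,\theta/\gamma=\epsilon/2.$$
Finally, $\hat b=1$ on $U$, so $\hat P^\pi(U)\le V^\pi_{\hat P,\hat b}$. ∎

### B.3 Step 3: Relationship between Simulated Bonus and Real Data

The next identity is exact and does not require the simulator to be accurate.

**Lemma 5.** *For every $\pi$, with $N_j$ as in (4),*
$$\mathbb E_{\hat P^\pi}[c(\tau_{H-1})]=\sum_{j=0}^{H-1}\mathrm{tr}(C_j^{-1}N_j).$$

**Proof.** Fix $\tau=\tau_{H-1}$ with $\hat P(\tau)>0$, and put $z_j'=\Phi_j\psi(\tau_j)/\hat P(\tau_j)$. This chain is feasible for (1). Indeed, $z_0'[\circ](\emptyset)=1$, and both sides of the $j$-th constraint equal
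$$\big(P(\tau_jq)/\hat P(\tau_{j-1})\big)_{q\in\mathcal Q_j}.$$

The point of least norm in an affine space is orthogonal to all directions in that space. Hence $\sum_j\langle C_j^{-1}z_j(\tau),C_j^{-1}z_j'\rangle=c(\tau)^2$. Dividing by $c(\tau)>0$ gives
$$c(\tau)=\sum_{j}\frac{\langle w_j(\tau),\,C_j^{-1}\Phi_j\psi(\tau_j)\rangle}{\hat P(\tau_j)}.$$

Take the expectation under $\hat P^\pi$, conditioning the $j$-th term on $\tau_j$. That prefix has probability $\pi(\tau_j)\hat P(\tau_j)$, so the denominator cancels. Since $\bar w_j=0$ wherever $\hat P(\tau_j)=0$, the $j$-th term becomes
$$\sum_{\tau_j}\pi(\tau_j)\langle\bar w_j(\tau_j),C_j^{-1}\Phi_j\psi(\tau_j)\rangle=\mathrm{tr}(C_j^{-1}N_j).\qquad∎$$

### B.4 Proof of Theorem 1

Part (a) is Lemma 4. For (b), consider an update with $V^\pi_{\hat P,\hat b}\ge\epsilon$. Then $\mathbb E_{\hat P^\pi}[c]\ge B\epsilon=\sqrt{3Hr}$.

The trace of a matrix of rank at most $r$ is at most $\sqrt r$ times its Frobenius norm. Lemma 5, the Cauchy–Schwarz inequality and Lemma 3(i) therefore give
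$$3\le\sum_j\|C_j^{-1}N_j\|_F^2\le3\sum_j\mathrm{tr}(N_j^\top\bar G_j^{-1}N_j).$$
For $Z\succeq0$ we have $\det(I+Z)\ge1+\mathrm{tr}\,Z$. So this update at least doubles the potential $\prod_j\det(\bar G_j/\xi^2)$.

The potential starts at one and never decreases. Each $\bar G_j-\xi^2I$ has rank at most $r$ and norm at most $KD$. The potential is thus at most $(1+KD/\xi^2)^{Hr}<2^K$, which proves (b).

Evaluating $\hat P$ or $\hat b$ requires at most $H$ least squares problems, each in at most $HD$ variables. An update uses $Hn$ episodes and at most $Hn$ simulated trajectories. Substituting $\xi^{-2}=1728\,r^3H^5O^2d/(\gamma^2\epsilon^4)$ gives the stated episode count. ∎

## C Proofs of Corollaries 1 and 2

To *check* a policy $\pi$, estimate $V^\pi_{\hat P,\hat b}$ to within $\epsilon$ from simulated trajectories. If the estimate is at least $2\epsilon$, call $\mathrm{Update}(\pi)$. Otherwise $\pi$ *passes*, and then $V^\pi_{\hat P,\hat b}\le3\epsilon$.

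These estimates use no episodes. By Hoeffding's inequality, all of them can be made correct with probability $1-\delta$, at a cost per estimate that is logarithmic in their number. By (b), fewer than $K$ checks fail. By (a), every policy and reward satisfy
$$|V^\pi_{\hat P,R}-V^\pi_{P,R}|\le V^\pi_{\hat P,\hat b}+\epsilon/2.\tag{5}$$

**Proof of Corollary 1.** Call the planner on $(\hat P,\hat b)$ and check its output, repeating until the output passes. Then $V^\pi_{\hat P,\hat b}\le4\epsilon$ for all $\pi\in\Pi$, and (a) gives the first claim.

Let $\bar\pi$ be the planner's output on $(\hat P,R-\hat b)$. For $\pi\in\Pi$, two uses of (5) give
$$V^{\bar\pi}_{P,R}\ge V^{\bar\pi}_{\hat P,R-\hat b}-\frac\epsilon2\ge V^{\pi}_{\hat P,R-\hat b}-\frac{3\epsilon}2\ge V^\pi_{P,R}-2V^\pi_{\hat P,\hat b}-2\epsilon\ge V^\pi_{P,R}-10\epsilon.\qquad∎$$

**Proof of Corollary 2.** For (i), check the queried policy until it passes. Then estimate $V^\pi_{\hat P,R}$ to within $\epsilon$ in the simulator. By (5), the total error is less than $5\epsilon$.

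For (ii), consider the entry of $N_j$ in row $q$ and column $l$. It is the expectation of $\mathbf 1\{q\text{ occurs}\}\,w_l\in[-1,1]$ under the policy that follows $\pi$ for $j$ steps and then plays the actions of $q$. After rescaling, this is one evaluator query. Accuracy $\zeta=\xi/(2D\sqrt K)$ gives $\|\hat N_j-N_j\|_F\le\xi/\sqrt K$, which is the only property of $\hat N_j$ used in Appendix B.

Whenever the procedure requests an episode under $\pi$, check $\pi$ until it passes and then sample from $\hat P^\pi$. The conditional law of each simulated episode is within $7\epsilon$ of the true one. Take $\epsilon$ to be a small multiple of $\delta/m$, rescale the failure probability, and couple the $m$ episodes one at a time. ∎

## D Proof of Theorem 2 (for PSR-Stitch)

Each level has at most $L$ anchors, so $\sum_o\mu_j(o)\le L$. Put
$$\xi'=(L+A\Lambda\sqrt r)\,\xi=\frac{\epsilon\eta}{100H}.$$

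### D.1 Step 1: Estimation Guarantee

**Lemma 6.** *With probability at least $1-\delta/2$, every anchor satisfies*
$$\|\tilde s_{j,i}-s_{j,i}\|_\rho\le\xi,\qquad\sum_{x\in\mathcal X}\|M_x(\tilde s_{j,i}-s_{j,i})\|_\rho\le\xi.\tag{6}$$

**Proof.** All predictor calls succeed except with probability $\delta/4$. The distance $\sum_\tau\pi(\tau)|\tilde P(\tau)-P(\tau)|$ is linear in the policy weights. So in a successful call, the distances under the $2H$ component policies sum to at most $2H\zeta$.

Let $s$ and $\tilde s$ be the true and predicted conditional states of a history $\tau$. For any continuation policy $\sigma$,
$$P(\tau)\|\tilde s-s\|_\sigma\le\|\tilde P(\tau)\tilde s-\psi(\tau)\|_\sigma+|\tilde P(\tau)-P(\tau)|\le2\|\tilde P(\tau)\tilde s-\psi(\tau)\|_\sigma.$$
Hence, along a fresh trajectory from $P^\pi$, the sum over $j$ of $\|\tilde s-s\|_{\rho_j}+\|\tilde s-s\|_{\rho_j^+}$ has mean at most $4H\zeta$.

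By Markov's inequality, this sum is at most $\xi/A$ for all stored trajectories, except with probability $4H\zeta AL/\xi=\delta/4$. The identity $\sum_x\|M_xy\|_{\rho_{j+1}}=A\|y\|_{\rho_j^+}$ now gives (6). ∎

We next define the empirical norm. Fix $j\ge1$ and $x\in\mathcal X$. Let $\nu_1,\nu_2,\dots$ list the predicted conditional states after each anchor of level $j$, and after each anchor of level $j-1$ extended by $x$. There are at most $2L$ of them. Let $\bar\nu$ be their average.

Draw $\omega_1,\dots,\omega_J$ independently, each by choosing a uniformly random $\nu_k$ and running $\rho_j$ in it. Define
$$\|y\|_{\rm emp}=\frac1J\sum_{l=1}^J\frac{|y(\omega_l)|}{\bar\nu(\omega_l)}.$$
For $y=\sum_k\beta_k\nu_k$, this is an unbiased estimate of $\|y\|_\rho$. On the unit $\ell_1$ ball of coefficients $\beta$, each summand is bounded by $2L$ and is $2L$-Lipschitz.

Apply Hoeffding's inequality on a net of that ball, with a union bound over $j$, $x$ and the updates. For some $J=\mathrm{poly}(L,1/\eta,\log(HOA/\delta))$, except with probability $\delta/4$,
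$$\big|\|y\|_{\rm emp}-\|y\|_\rho\big|\le\frac{\eta\|\beta\|_1}{28L}\qquad\text{for all }j,x,\beta.$$
The union bound needs no independence across $x$. We therefore store one random seed after each update and generate the samples for a given $(j,x)$ on demand.

Under the other constraints of (2), the residual $\tilde y_j-M_{x_j}\tilde y_{j-1}$ has coefficients with
$$\|\beta\|_1\le2Lm_j+2m_{j-1}\mu_{j-1}(o_j)\le14L\,m_{j-1}\mu_{j-1}(o_j).$$
So its empirical and exact norms differ by at most
$$\tfrac12\eta\,m_{j-1}\mu_{j-1}(o_j).\tag{7}$$
We assume (6) and (7) from now on.

### D.2 Step 2: UCB for Total Variation Distance

Let $\mathcal C$ be the set of histories for which (2) is feasible. It is prefix-closed, because a truncated solution is a solution.

**Lemma 7.** *For every $\pi$, Lemma 2 applies to $\mathcal C$ with $\Delta\le\epsilon/4$.*

**Proof.** For a solution of (2), let $y_j=\sum_i\alpha_{j,i}s_{j,i}\in\mathcal V_j$. Then $y_0=\psi(\emptyset)$ and $y_j(\emptyset)=m_j$.

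Let $E(\tau_h)$ be the maximum of $\|y_h-\psi(\tau_h)\|_*$ over the compact set of solutions for $\tau_h$, or zero if there are none. Truncation shows that every solution has $m_j\le P(\tau_j)+E(\tau_j)$ for all $j$.

Assumption 2, together with (2), (6) and (7), gives $\|y_j-M_{x_j}y_{j-1}\|_*\le m_{j-1}g_j(x_j)$. Here, for $x=(o,a)$,
$$g_j(x)=\Lambda\Big[\big(\tfrac32\eta+12L\xi\big)\mu_{j-1}(o)+2\sum_i\|M_x(\tilde s_{j-1,i}-s_{j-1,i})\|_\rho\Big].$$
Since $14L\xi\le\eta/2$, we have $\sum_o\max_ag_j(o,a)\le2\Lambda L\eta$.

Put $\mathcal E_h=\sum_{\tau_h}\pi(\tau_h)E(\tau_h)$. Apply Lemma 1 to the maximizing solutions, with $e_0=0$ and $e_j(\tau_j)=(P(\tau_{j-1})+E(\tau_{j-1}))\,g_j(x_j)$. This gives
$$\mathcal E_h\le2r\Lambda L\eta\sum_{j=1}^h(1+\mathcal E_{j-1}).$$
By induction, $\mathcal E_h\le4rH\Lambda L\eta\le1$.

Take $t_\tau(o)=\tilde y_h(o)$ for the solution that the simulator uses. By (6),
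$$\sum_o|t_\tau(o)-\psi(\tau)(o)|\le E(\tau)+2m_hL\xi.$$
The $\pi$-weighted sum at each length is at most $4rH\Lambda L\eta+4L\xi\le5rH\Lambda L\eta$. Hence $\Delta\le10rH^2\Lambda L\eta=\epsilon/4$. ∎

### D.3 Step 3: Bounded Number of Updates

By Assumption 2, $\|\cdot\|_\rho$ is a norm on $\mathcal V_j$. John's theorem gives a Euclidean norm $|\cdot|$ on $\mathcal V_j$ with $|y|\le\|y\|_\rho\le\sqrt r\,|y|$. In orthonormal coordinates, let $\bar G_j=\xi^2I+\sum_is_{j,i}s_{j,i}^\top$.

Call a history $\tau_j$ of positive probability *familiar* if $s=\psi(\tau_j)/P(\tau_j)$ satisfies $s^\top\bar G_j^{-1}s\le1$.

**Lemma 8.** *For every $\pi$, the probability under $P^\pi$ that $\tau_0,\dots,\tau_{H-1}$ are all familiar and $\tau_{H-1}\notin\mathcal C$ is at most $\epsilon/4$.*

**Proof.** For each familiar $\tau_j$, fix a representation
$$\frac{\psi(\tau_j)}{P(\tau_j)}=\sum_i\beta_{j,i}s_{j,i}+v_j,\qquad\|\beta_j\|_\infty\le1,\qquad\|v_j\|_\rho\le\sqrt r\,\xi.$$
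If $\tau_0$ is familiar, then level zero has an anchor, and we take $\beta_0=(1,0,\dots,0)$.

Let $u_j=\sum_i\beta_{j,i}\tilde s_{j,i}-\psi(\tau_j)/P(\tau_j)$. By (6) and Assumption 2,
$$\|u_j\|_\rho\le\xi',\qquad \sum_x\|M_xu_j\|_\rho\le L\xi+A\|v_j\|_*\le\xi'.$$

Given a familiar $\tau_{j-1}$, put $f(o)=\sum_a\|M_{(o,a)}u_{j-1}\|_\rho$. Then $\sum_of(o)\le\xi'$ and $P(o\mid\tau_{j-1})\le\mu_{j-1}(o)+f(o)$. Call $o$ *bad* if $f(o)>\eta\mu_{j-1}(o)/16$. The conditional probability of a bad observation is at most
$$\xi'(16/\eta+1)\le\epsilon/(4H).$$

It remains to show that (2) is feasible when all prefixes are familiar and no observation is bad. In that case $P(o_j\mid\tau_{j-1})\le2\mu_{j-1}(o_j)$ for each $j$.

Take $\alpha_j=P(\tau_j)\beta_j$. Then $m_0=1$ and $\frac12P(\tau_j)\le m_j\le\frac32P(\tau_j)$, which gives the first three constraints. The residual equals $P(\tau_j)u_j-P(\tau_{j-1})M_{x_j}u_{j-1}$. Its $\rho$-norm is at most
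$$P(\tau_{j-1})\,\mu_{j-1}(o_j)\,(2\xi'+\eta/16)\le\tfrac14\eta\,m_{j-1}\mu_{j-1}(o_j).$$
By (7), the last constraint holds as well. ∎

### D.4 Proof of Theorem 2

Since $\hat b$ is the indicator of $U$, part (a) follows from Lemmas 2 and 7.

For (b), consider an update with $V^\pi_{\hat P,\hat b}\ge\epsilon$. Lemmas 2 and 7 give $P^\pi(U)\ge3\epsilon/4$. By Lemma 8, a real trajectory has an unfamiliar prefix with probability at least $\epsilon/2$. Except with probability $e^{-n\epsilon/2}\le\delta/(4K)$, one of the $n$ fresh trajectories has such a prefix.

Storing an unfamiliar prefix at least doubles $\prod_j\det(\bar G_j/\xi^2)$. This potential starts at one, never decreases, and is at most $(1+L/\xi^2)^{Hr}<2^K$. This proves (b). The failure probabilities sum to at most $\delta$.

It remains to bound the running time. Program (2) is a linear program of size polynomial in $H$, $L$ and $J$. If $m_h=0$, then $\tilde y_h=0$ and the simulator emits the fixed observation.

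If $m_h>0$, then $\tilde y_h(o)\le2m_h\mu_h(o)$ for all $o$, and $\sum_o\tilde y_h(o)=m_h$. Propose $o$ from the predictor at a uniformly random anchor of level $h$, and accept it with probability
$$\frac{\max\{\tilde y_h(o),0\}}{2m_h\mu_h(o)}.$$
This samples $\hat P(\cdot\mid\tau_h)$ exactly, in at most $2L$ trials on average.

Finally, the proofs of Corollary 1 and Corollary 2(i) use only (a), (b), samples from $\hat P$ and evaluations of $\hat b$. They therefore apply unchanged. ∎
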